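# Optimal Failure Rates in Probabilistic Finite $\mathcal L_2$-Gain Stabilization under Moment Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The realized $\mathcal L_2$ gain of a stochastic control loop over $T$ steps is a random variable. We determine how small the probability that it exceeds a level $\gamma$ can be made when independent disturbance, actuator and sensor noises are known only through covariances and moment bounds. The plant is linear, known and subject to standard rank conditions. The controller is any causal law of bounded internal gain and may depend on $T$. For all but countably many levels that a linear controller attains in the mean, the minimax failure probability has order $T^{1-\kappa/2}$, up to a logarithmic factor. Here $\kappa$, when finite, is the least budget with which an opponent wins a deterministic $H_\infty$ game in which each impulse costs the moment order of its channel. With light-tailed instruments, the exponent is a staircase whose steps run from a linear quadratic level to the optimal $H_\infty$ level. For an unstable plant whose sensor noise is known only by its covariance, the worst-case failure probability of every fixed stabilizing linear time-invariant controller stays bounded away from zero. Nonlinear control achieves any polynomial rate at a large enough level, provided that the actuator noise is light-tailed and the disturbance forecast has positive power.

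## I. Introduction

The $\mathcal L_2$ gain is a standard measure of how strongly disturbances affect a controlled system. It can be bounded through dissipativity [2] and minimized by $H_\infty$ synthesis [3], and the fundamental lemma [4] allows such designs to start from measured trajectories. With noisy actuators and sensors, however, no finite gain holds on all trajectories. Yan, Han, Bao and Huang [1] therefore proposed to regard the realized gain $\Gamma_T=\|y\|_T/\|d\|_T$ as a random variable and to control the probability that it exceeds $\gamma$. Their design combines a linear filter with linear matrix inequalities (LMIs) and uses only the noise covariances. It gives a limiting failure bound proportional to $\gamma^{-2}$, and they ask what further statistical information would bring.

Behind this lies a more basic question: given the available information about the noise, how small can any controller make the failure probability? For Gaussian noise, tails of quadratic costs are treated by risk-sensitive and large deviation methods [5], [6]. These need exponential moments, and variance constraints have been proposed as a substitute for heavier tails [7]. In probability theory, heavy-tailed rare events are traced to a few big jumps [8], [9], and the cheapest sufficient collection of jumps determines a polynomial exponent [10], [11]. That principle, developed for fixed systems, is the starting point here. Control theory has separately studied opponents that are sparse in space [12] or in time [13], [14], decoding under sensor attacks [15], and outlier-resistant filters [16]. To our knowledge, these deterministic problems have not been shown to govern an optimal failure probability.

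This paper establishes such a link in the noise model of [1]. Suppose that noise channel $i$ has a bounded moment of order $p_i\ge2$. Consider a game in which an opponent pays $p_i$ for each impulse in channel $i$, whatever its size, and let $\kappa(\gamma)$ be the least budget that forces a gain above $\gamma$. We prove that the minimax failure probability is
$$T^{1-\kappa(\gamma)/2+o(1)}$$
when $\kappa(\gamma)$ is finite. The result assumes a known plant satisfying Assumption 1 and a bounded forecast with a limiting power. Controllers may depend on $T$, and their internal gain is bounded by a sufficiently large constant. The lower bound holds at every level. The upper bound holds at levels that a linear controller attains in the mean, apart from countably many.

The main difficulty is the upper bound. A good strategy in the game may be discontinuous and may rely on exact coincidences between measurements, which background noise destroys. We construct a causal rounding that restores those coincidences. It allows any strategy to supervise any stabilizing linear design.

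Section II formulates the problem. Section III proves the main theorem and analyzes the game for light-tailed and heavy-tailed instruments. Section IV gives two examples, and Section V concludes.

**Notation.** Signals are indexed by $k\ge1$ and vanish for $k\le0$. We write $\|\cdot\|$ for Euclidean, $\ell_2$ and induced norms, $\|s\|_T$ for the $\ell_2$ norm on $[1,T]$, and $\|s\|_0$ for the number of nonzero samples. LTI means linear time-invariant, and FIR means causal LTI with a finite impulse response. The constants $c,C>0$ may change between lines. They do not depend on the horizon, the noise law or the thresholds introduced below.

## II. Preliminaries and Problem Formulation

### A. Plant and Controller Parameterization

Consider the plant
$$x_{k+1}=Ax_k+B_uu_k+B_dd_k,\qquad y_k=C_yx_k+D_uu_k+D_dd_k,\qquad x_1=0.$$
As in the control analysis of [1], its behavior is taken to have been identified exactly. The inputs and the measurement are
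$$u_k=\bar u_k+\Delta u_k,\qquad d_k=\bar d_k+\Delta d_k,\qquad w^m_k=\operatorname{col}(y_k,u_k,d_k)+n_k.$$
The command $\bar u_k$ may depend on the measurements before time $k$ and on the forecast $\bar d$ up to time $k$. Put $\xi_k=\operatorname{col}(\Delta d_k,\Delta u_k,n_k)$. For any signal of this shape, the superscript $d$ denotes its first component.

**Assumption 1.** $(A,B_u)$ is controllable, $(C_y,A)$ is observable, and $\begin{bmatrix}A-zI&B_u\\ C_y&D_u\end{bmatrix}$ has full column rank for $|z|=1$.

Unstable and nonminimum-phase plants are allowed. Choose $K$ and $K_o$ so that $A+B_uK$ and $A-K_oC_y$ are nilpotent. With $\hat x_1=0$, define
$$\eta_k=w^m_k-\operatorname{col}(C_y\hat x_k+D_u\bar u_k+D_d\bar d_k,\ \bar u_k,\ \bar d_k),$$
$$\hat x_{k+1}=A\hat x_k+B_u\bar u_k+B_d\bar d_k+K_o\eta^y_k,$$
where $\eta^y$ is the first component of $\eta$. Let $v=\bar u-K\hat x$ and $\nu=u-Kx$. The error $x-\hat x$ is an FIR function of $\xi$, and $(x,u,y)$ is an FIR function of $(\nu,d)$. Hence
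$$\eta=H\xi,\qquad \nu=v+Q\xi,\qquad y=G\nu+G_dd=Gv+G_d\bar d+N\xi,\tag{1}$$
where $H,Q,G,G_d,N$ are FIR of degree at most some $\ell\ge1$. By Assumption 1, $G$ has full column rank on the unit circle, so
$$\|\nu\|\le C\|G\nu\|\quad\text{for all }\nu\in\ell_2.\tag{2}$$

This change of variables is causally invertible. A *controller* is therefore a Borel rule that computes $v_k$ from $\eta_1,\dots,\eta_{k-1}$ and $\bar d_1,\dots,\bar d_k$. The residual $\eta$ does not depend on the controller. The stabilizing LTI controllers are given by the Youla parameterization [17]:
$$v=Y\eta+Y_f\bar d,\qquad y=\Phi\xi+\Phi_f\bar d.\tag{3}$$
Here $Y,Y_f$ are stable, $Y$ is strictly causal, $\Phi=GYH+N$ and $\Phi_f=GY_f+G_d$.

### B. Problem Formulation

Split $\xi$ into *channels* $\xi^1,\dots,\xi^r$, each a subvector of $\Delta d$, $\Delta u$ or $n$. Channel $i$ has a covariance $S_i>0$ and a *moment order* $p_i\in[2,\infty]$. Let $\phi_i(t)=t^{p_i}$ for finite $p_i$ and $\phi_i(t)=\exp(t)$ otherwise. Channels with $p_i=\infty$ are called *light-tailed*. Fix $M_i>\phi_i(\sqrt{\operatorname{tr}S_i})$.

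Let $\mathcal P$ be the set of laws under which the $\xi^i_k$ are independent, identically distributed in $k$, and satisfy
$$\mathbb E\xi_k^i=0,\qquad \mathbb E\,\xi^i_k\xi_k^{i\top}=S_i,\qquad \mathbb E\,\phi_i(\|\xi^i_k\|)\le M_i.$$
Thus $p_i=2$ means that only the covariance is known, as in [1]. Write $S=\operatorname{diag}(S_i)$.

**Assumption 2.** The forecast is deterministic and bounded, and $\|\bar d\|_T^2/T\to a\ge0$.

Let $\mathcal K_T(\beta)$ be the set of controllers satisfying $\|v\|_T\le\beta(\|\bar d\|_T+\|\xi\|_T)$ for all signals. Up to a change of constant, this says that the gain from $(\bar d,\xi)$ to $(x,u)$ is at most $\beta$. It plays the role of internal stability.

**Definition 1 (Minimax failure probability).**
$$f_T(\gamma,\beta)=\inf_{\mathcal K_T(\beta)}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\{\|y\|_T>\gamma\|d\|_T\}.$$

The supremum is taken at each horizon, whereas [1] fixes the law before letting $T\to\infty$.

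Let $\mathcal S$ be the set of matrices $S'=\operatorname{diag}(S'_i)$ with $S_i'=S_i$ when $p_i>2$ and $0\le S_i'\le S_i$ when $p_i=2$. Let $S'_d$ denote the disturbance block of $S'$.

**Definition 2 (Attainability in the mean).** A level $\gamma$ is *attainable in the mean* if some controller (3), with closed-loop impulse response $(\Phi_j)$, satisfies
$$\limsup_{T\to\infty}\frac{\|\Phi_f\bar d\|_T^2}{T}+\sum_j\operatorname{tr}(\Phi_jS'\Phi_j^\top)<\gamma^2(a+\operatorname{tr}S_d')\quad\text{for all }S'\in\mathcal S.\tag{4}$$

This is the kind of average power inequality that the LMIs of [1] certify. Smaller covariances appear for $p_i=2$ because the variance may then be carried by events too rare to occur within the horizon. Every large $\gamma$ is attainable in the mean if $a>0$ or if some disturbance channel has $p_i>2$.

## III. Optimal Failure Rate

### A. The Impulse Game

The *price* of a noise sequence $\zeta$ is the sum of $p_i$ over all pairs $(i,k)$ with $\zeta^i_k\ne0$. The set of these pairs is its *pattern*. For finite $b\ge0$, let $\Xi_b$ be the set of sequences of price at most $b$. The game is played with $\bar d=0$.

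**Definition 3.** A *strategy* for budget $b$ is a family $v^\zeta\in\ell_2$, $\zeta\in\Xi_b$, such that
$$v_k^\zeta=v_k^{\zeta'}\quad\text{whenever }H\zeta=H\zeta'\text{ on }[1,k-1].\tag{5}$$
It *secures* $\gamma$ if $\|Gv^\zeta+N\zeta\|\le\gamma\|\zeta^d\|$ for all $\zeta\in\Xi_b$. Let $g(b)\in[0,\infty]$ be the infimum of the levels that can be secured, and put
$$\kappa(\gamma)=\min\{b:\ g(b)>\gamma\},$$
with $\min\varnothing=\infty$. A level is *critical* if it equals $g(b)$ for some $b$.

The finite prices form a discrete set, so $g$ is a nondecreasing step function with $g(0)=0$, and there are only countably many critical levels. Strategies need not be continuous or measurable. By (1) and (2), a strategy that secures $\gamma$ satisfies
$$\|v^\zeta+Q\zeta\|\le c_0\|\zeta^d\|,\tag{6}$$
where $c_0$ depends only on $\gamma$ and the plant. In particular, $\|v^\zeta\|\le C\|\zeta\|$ and $v^0=0$.

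A winning opponent needs only finitely many signals.

**Lemma 1.** Let $g(b)>\gamma$ and $\beta<\infty$. There are $T_0$, $\delta>0$ and a finite set $Z\subset\Xi_b$ supported in $[1,T_0]$ with the following property. If signals $(v^\zeta)_{\zeta\in Z}$ on $[1,T_0]$ satisfy (5) and $\|v^\zeta\|_{T_0}\le\beta\|\zeta\|+1$, then
$$\|Gv^\zeta+N\zeta\|_{T_0}>\gamma\|\zeta^d\|+\delta\quad\text{for some }\zeta\in Z.$$

*Proof.* For each $\zeta\in\Xi_b$, give the closed $\ell_2$ ball of radius $\beta\|\zeta\|+1$ the topology of samplewise convergence. The product of these balls is compact. Each equality in (5) defines a closed subset. So does each inequality $\|Gv^\zeta+N\zeta\|_t\le\gamma\|\zeta^d\|+\delta$ with $t\ge1$ and $\delta>0$.

A point common to all these sets would secure $\gamma$. Hence finitely many of them have empty intersection. Let $Z$ contain the signals involved, let $\delta$ be the smallest tolerance, and let $T_0$ exceed all times and supports involved. A family as in the statement, extended by zero, satisfies the selected equalities. It must therefore violate a selected inequality. ∎

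### B. Playing the Game in Background Noise

On a finite interval, the residuals generated by $\Xi_b$ form a finite union of subspaces. Background noise moves the residual off these subspaces. The next lemma returns it causally to all nearby subspaces at once.

**Lemma 2 (Causal rounding).** Let $\mathcal V$ be a finite family of subspaces of the signals on $[1,W]$. There is $C$ such that, for every $\varepsilon>0$, some causal Borel map $z\mapsto\hat z$ with countable range has these properties:

1. $\|\hat z-z\|\le C\varepsilon$.
2. $\hat z\in V$ for every $V\in\mathcal V$ with $\operatorname{dist}(z,V)\le\varepsilon$.
3. If $z$ vanishes on $[1,k]$, so does $\hat z$.

*Proof.* See the Appendix. ∎

Call a noise sequence $e$ *$\tau$-small* if $\|e^i_k\|\le\tau$ for all $i,k$. Fix $c_H>0$ such that $\|(He)_k\|\le c_H\tau$ for all such $e$. A time $k$ is an *alarm* if $\|\eta_k\|>c_H\tau$. Let $\eta^\tau$ equal $\eta$ at alarms and zero elsewhere.

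Suppose that $\eta=H(e+s)$ with $e$ $\tau$-small. Then $\eta^\tau-Hs$ equals $He$ at alarms and $He-\eta$ at other times. If $s$ vanishes on $[k-\ell,k]$, then $(Hs)_k=0$ and $k$ is not an alarm. Therefore
$$\|(\eta^\tau-Hs)_k\|\le2c_H\tau\cdot\mathbf 1\{s\text{ is not zero on }[k-\ell,k]\}.\tag{7}$$

Call $s$ *$(b,W)$-sparse* if its restriction to every interval of length $W$ has price at most $b$.

**Lemma 3 (Supervisor).** Let $g(b)<\gamma'$. There are $W$ and $C$ such that, for every $\tau>0$, there is a strictly causal Borel map $\mathcal R_\tau$ with the following properties. First, $\|\mathcal R_\tau(\eta)\|_T\le C\|\eta\|_T$ for all $\eta$ and $T$. Second, let $\eta=H(e+s)$, where $e$ is $\tau$-small and $s$ is finitely supported and $(b,W)$-sparse. Then $y^s=G\mathcal R_\tau(\eta)+Ns$ satisfies
$$\|y^s\|\le\gamma'\|s^d\|+C\tau\sqrt{\|s\|_0},\qquad \|y^s\|_0\le C\|s\|_0.\tag{8}$$

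The sizes of the sensor impulses do not appear in (8). This is essential, since they do not appear in the denominator of $\Gamma_T$.

*Proof.* Fix a strategy that secures some $\gamma''<\gamma'$, with constant $c_0$ in (6). Put $m=\max(1,\lfloor b/2\rfloor)$ and $h=m\ell+1$. Choose an integer $\theta>2m$ with
$$\|G\|c_0/\sqrt{\theta-2m}\le\gamma'-\gamma'',\tag{9}$$
and set $W=h+1+2h\theta m(\ell+1)$. For each pattern in $[1,W]$ of price at most $b$, consider the restrictions of $H\zeta$ to $[1,W]$ as $\zeta$ ranges over signals supported on that pattern. Let $\mathcal V$ be the family of these subspaces. Apply Lemma 2 with $\varepsilon=2c_H\tau\sqrt W$.

*Step 1: construction.* The supervisor works in disjoint *episodes* and outputs zero between them. An alarm at a time $t_0$ when no episode is open starts one. Its *frame* is the interval of length $W$ beginning at $t_0-h$, which we identify with $[1,W]$. Its *record* $z$ equals $\eta$ at the alarms of this episode and zero elsewhere on the frame.

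Define $v_k^*=v_k^\zeta$ for any $\zeta\in\Xi_b$ with $H\zeta=\hat z$ on the part of the frame before $k$. Set $v_k^*=0$ if there is no such $\zeta$. This is well defined by (5), and it is Borel because $\hat z$ has countable range. Also $v_k^*=0$ for $k\le t_0$. The supervisor outputs $v^*$ while the episode is open.

After each alarm, it computes the signal $v^*$ that would result if the record had no further alarms. It considers the $\theta$ consecutive *slots* of length $2h$ following the alarm and selects the first one on which this signal has least energy. The episode is scheduled to close at the last time $t_1$ of that slot. A new alarm at or before $t_1$ causes rescheduling. If the slots do not fit in the frame, the episode closes at once.

There are finitely many patterns, so $\zeta$ in the definition of $v_k^*$ can be chosen with $\|\zeta\|\le C\|\hat z\|_{k-1}$. Since $\|z_{t_0}\|>c_H\tau$, for $k>t_0$ we get
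$$\|v_k^*\|\le C(\|z\|_{k-1}+\varepsilon)\le C\|z\|_{k-1}.$$
Episodes have length at most $W$ and use disjoint alarms. This proves the first property.

*Step 2: decomposition of $s$.* Group the nonzero samples of $s$ into *bursts*, which are maximal runs whose successive times differ by at most $\ell$. The *footprint* of a burst extends from its first time to its last time plus $\ell$. Footprints are disjoint, and they contain all alarms.

An interval of length $W$ contains at most $m$ nonzero samples of $s$. Hence each footprint has length at most $h$, and a frame contains at most $m(\ell+1)$ alarms from $t_0$ onward. Successive alarms of an episode are at most $2h\theta$ apart. By the choice of $W$, the slots always fit in the frame.

Attach a burst to the episode $[t_0,t_1]$ if its footprint ends in $[t_0,t_1]$. The last $2h$ times of an episode are free of alarms. Thus every footprint containing an alarm of an episode is attached to that episode, and it contains no alarm of another episode.

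A *piece* is either the sum of the bursts attached to one episode or a single unattached burst. The pieces have disjoint supports and sum to $s$. There are at most $\|s\|_0$ of them, and each has price at most $b$.

*Step 3: an episode piece.* Let $\zeta$ be the piece of the episode $[t_0,t_1]$. Its footprints lie in the frame, and (7) gives $\|z-H\zeta\|\le\varepsilon$ there. By Lemma 2, $\hat z$ lies in the subspace of the pattern of $\zeta$. Apply the pseudoinverse for that pattern to $\hat z-H\zeta$. This gives $\hat\zeta$, supported on the same pattern, with
$$H\hat\zeta=\hat z\ \text{ on the frame},\qquad\|\hat\zeta-\zeta\|\le C\tau.$$
Consequently, $v^*=v^{\hat\zeta}$ on the frame.

The *response* of the piece is $G(v^*\mathbf 1_{[t_0,t_1]})+N\zeta$. Its *territory* is the union of $[t_0,t_1-h]$ and its footprints. Up to time $t_1$ the response equals $Gv^{\hat\zeta}+N\zeta$. Its norm on the territory is therefore at most
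$$\gamma''\|\zeta^d\|+C\tau.\tag{10}$$

Off the territory, the response is supported in $(t_1-h,t_1+\ell]$. There it depends only on the values of $v^*$ in the selected slot. Of the $\theta$ slots following the last alarm, at least $\theta-2m$ miss all footprints of $\zeta$. On those slots $Q\hat\zeta=0$, so by (6) the total energy of $v^*$ on them is at most $c_0^2\|\hat\zeta^d\|^2$. The selected slot has least energy. By (9), the norm of the response off its territory is at most
$$(\gamma'-\gamma'')\|\zeta^d\|+C\tau.\tag{11}$$

*Step 4: an unattached burst.* The footprint of such a burst $\zeta$ contains no alarm, so $\|H\zeta\|\le C\tau$ by (7). Hence some $\hat\zeta$ supported on its pattern satisfies $H\hat\zeta=0$ and $\|\hat\zeta-\zeta\|\le C\tau$. By (5), $v^{\hat\zeta}=v^0=0$. The response $N\zeta$ thus obeys (10). It is supported in the footprint, which we take as its territory.

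*Step 5: summation.* The signal $y^s$ is the sum of all responses. The territories are disjoint, because a footprint that meets $[t_0,t_1-h]$ is attached to that episode. The intervals $(t_1-h,t_1+\ell]$ of different episodes are also disjoint. We may therefore add the bounds (10) in squares, and separately add the bounds (11) in squares. The triangle inequality gives the first part of (8). Each response has at most $W+\ell$ nonzero samples, which gives the second. ∎

### C. Optimal Failure Rate: the General Case

We can now state the main result.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $\gamma>0$, and put $\kappa=\kappa(\gamma)$.

**(i)** Suppose that $\kappa<\infty$. For every $\beta$ there is $c>0$ such that, for all large $T$,
$$f_T(\gamma,\beta)\ge c\,T^{1-\kappa/2}.$$
Moreover, there is one law in $\mathcal P$, independent of $T$, under which every controller in $\mathcal K_T(\beta)$ fails with probability at least $c\,T^{1-\kappa/2}(\log T)^{-2\kappa}$ for all large $T$.

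**(ii)** Suppose that $\gamma$ is attainable in the mean and is not critical. If $\kappa<\infty$, there are $\beta$ and $C$ such that, for all large $T$,
$$f_T(\gamma,\beta)\le C\,T^{1-\kappa/2}(\log T)^{\kappa}.$$
The logarithm can be omitted if all $p_i>2$. If $\kappa=\infty$, then for every $R$ there is $\beta$ with $f_T(\gamma,\beta)=O(T^{-R})$.

*Proof of (i).* Take $Z,T_0,\delta$ from Lemma 1 with $b=\kappa$. Let $Z_i$ be the finite set of nonzero vectors $\pm\zeta_k^i$ with $\zeta\in Z$. It is empty when $p_i=\infty$.

A *layer* with parameters $(\lambda,\alpha)$ is a noise sequence with independent entries. Its entry $(i,k)$ equals $\lambda z$ with probability $(\alpha/\lambda)^{p_i}$ for each $z\in Z_i$, and is zero otherwise. This entry is symmetric and has $L^{p_i}$ norm at most $C\alpha$.

Let $R\ge1$ be large and $\epsilon>0$ small. For the first claim, use one layer with parameters $(R\sqrt T,\epsilon)$. For the second, use the sum of independent layers with parameters $(2^j,\epsilon j^{-2})$, $j\ge1$. In either case the entries have $L^{p_i}$ norm at most $C\epsilon$, so their covariance is below $S_i$.

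Supply the missing covariance by an independent term: sum its eigenvectors, scaled by the square roots of the eigenvalues, with independent random signs. This term has norm at most $\sqrt{\operatorname{tr}S_i}$. By Minkowski's inequality and the choice of $M_i$, the resulting law lies in $\mathcal P$ for small $\epsilon$.

For each large $T$, one layer has $R\sqrt T\le\lambda\le2R\sqrt T$. Write $\xi=e+s$, where $s$ is that layer. Then $e$ is independent of $s$, and $\mathbb E\|e\|_T^2\le T\operatorname{tr}S$. With probability at least $1/2$,
$$\|e\|_T+\|\bar d\|_T\le C_0\sqrt T,$$
where $C_0$ does not depend on $R$. Fix such an $e$ and a controller in $\mathcal K_T(\beta)$.

Take one of $\lfloor T/T_0\rfloor$ disjoint blocks of length $T_0$ in $[1,T]$. For each $\zeta\in Z$, run the controller with $s$ equal to $\lambda\zeta$ shifted into this block. Let $v^\zeta$ be the restriction of $v/\lambda$ to the block, shifted back. These runs share $e$ and $\bar d$, so (5) holds. Also $\|v^\zeta\|_{T_0}\le\beta(\|\zeta\|+C_0/R)$.

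Before the block, $v$ agrees with the run $s=0$ and thus has norm at most $\beta C_0\sqrt T$. By (1),
$$\|y\|_T\ge\lambda\|Gv^\zeta+N\zeta\|_{T_0}-C\sqrt T,\qquad \|d\|_T\le\lambda\|\zeta^d\|+C_0\sqrt T,$$
with $C$ independent of $R$. For large $R$, the signal $\zeta$ provided by Lemma 1 therefore causes a failure. It is nonzero, because $\|Gv^0\|_{T_0}\le C/R<\delta$.

Since $(\alpha/\lambda)^{p_i}\le1/T$, the probability that $s$ equals this shifted signal on all of $[1,T]$ is at least
$$(\alpha/\lambda)^\kappa\prod_i(1-|Z_i|/T)^T\ge c(\alpha/\lambda)^\kappa.$$
These events are disjoint for different blocks. Summing over blocks and integrating over $e$ bounds the failure probability below by $cT(\alpha/\lambda)^\kappa$. We have $\alpha=\epsilon$ in the first construction and $\alpha\ge c(\log T)^{-2}$ in the second. ∎

*Proof of (ii).* Choose $b$ with $g(b)<\gamma$ and a finite $b^+$ such that every price above $b$ is at least $b^+$. Since $\gamma$ is not critical, we can take $b^+=\kappa$ when $\kappa$ is finite. Otherwise $b^+$ can be arbitrarily large.

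By truncation and compactness of $\mathcal S$, we may assume that $Y,Y_f$ are FIR. We may also assume that (4) holds with some $\gamma'\in(g(b),\gamma)$ in place of $\gamma$, with a uniform margin $3\delta>0$. Take $W$ and $\mathcal R_\tau$ from Lemma 3.

*Step 1: the controller.* Let $\tau_0=\sqrt T/\log T$ in general, and $\tau_0=\epsilon\sqrt T$ if all $p_i>2$. Put $\tau_j=2^j\tau_0$ for $j=1,\dots,J$. The constants $J$ and $\epsilon$ are chosen below, in that order. Define
$$v=\frac1J\sum_{j=1}^Jv^{(j)},\qquad v^{(j)}=Y(\eta-\eta^{\tau_j})+Y_f\bar d+\mathcal R_{\tau_j}(\eta).\tag{12}$$
This controller belongs to $\mathcal K_T(\beta)$ for a $\beta$ independent of $T$. By (1), $y$ is the average of the outputs $y^{(j)}$ that the $v^{(j)}$ would produce separately.

By causality we may set $\xi_k=0$ for $k>T$. For each $j$, write $\xi=e+s$, where $s$ keeps the entries with $\|\xi^i_k\|>\tau_j$. Put
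$$y^0=\Phi e+\Phi_f\bar d,\qquad d^0=\bar d+e^d,\qquad \Delta_j=\tau_j\sqrt{\|s\|_0}.$$
Consider the event that, for every $j$:

- (a) $s$ is $(b,W)$-sparse;
- (b) $\|y^0\|_T^2\le\gamma'^2\|d^0\|_T^2-\delta T$;
- (c) $\sum_{k\le T}\sum_i\min(\|\xi_k^i\|,\tau_J)^2\le(\operatorname{tr}S+1)T$.

*Step 2: no failure on this event.* We have
$$y^{(j)}=y^0+y^s+GY(Hs-\eta^{\tau_j}),\qquad d=d^0+s^d.$$
By (7), the last term of $y^{(j)}$ has norm at most $C\Delta_j$. For large $T$, the samples of $y^0$ and $d^0$ have norm at most $C\tau_j$. Erasing them on the supports of $y^s$ and $s^d$, respectively, changes them by at most $C\Delta_j$. Hence (8) and (b) give
$$\begin{aligned}\max\{\|y^{(j)}\|_T,\sqrt{\delta T}\}&\le\big(\|y^0\|_T^2+\delta T+\|y^s\|^2\big)^{1/2}+C\Delta_j\\&\le\gamma'\big(\|d^0\|_T^2+\|s^d\|^2\big)^{1/2}+C\Delta_j\\&\le\gamma'\|d\|_T+C\Delta_j.\end{aligned}$$

A single $\Delta_j$ may have order $\sqrt T$, which is why several thresholds are averaged. For $t\ge0$,
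$$\sum_{j=1}^J\tau_j^2\mathbf 1\{t>\tau_j\}\le\tfrac43\min(t,\tau_J)^2.$$
So (c) yields $\sum_j\Delta_j^2\le CT$. Averaging over $j$ and using the Cauchy–Schwarz inequality,
$$X:=\max\{\|y\|_T,\sqrt{\delta T}\}\le\gamma'\|d\|_T+C\sqrt{T/J},$$
with $C$ independent of $J$ and $\epsilon$. Fix $J$ with $C/\sqrt J\le(1-\gamma'/\gamma)\sqrt\delta$. Then $X\le\gamma'\|d\|_T+(1-\gamma'/\gamma)X$, and so $\|y\|_T\le\gamma\|d\|_T$.

*Step 3: probability of the event.* If (a) fails, some interval of length $W$ contains entries of total price above $b$ whose norms all exceed $\tau_0$. Independence, Markov's inequality and a union bound give
$$\mathbb P\{\text{(a) fails}\}\le CT\big(\tau_0^{-b^+}+\exp(-\tau_0)\big).\tag{13}$$

For (b), let $\psi_k=\|y_k^0\|^2-\gamma'^2\|d_k^0\|^2$. The mean of $e_k^i$ has norm at most $\operatorname{tr}S_i/\tau_0$. Its second moment matrix is at most $S_i$, and converges to $S_i$ uniformly over $\mathcal P$ if $p_i>2$. The margin in (4) therefore gives $\sum_{k\le T}\mathbb E\psi_k\le-2\delta T$ for large $T$, uniformly over $\mathcal P$.

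With $\bar p=\min(4,p_1,\dots,p_r)$, we have $|\psi_k|\le C\tau_J^2$ and $\mathbb E\psi_k^2\le C\tau_J^{4-\bar p}$. Since $\Phi$ is FIR, $\sum_k\psi_k$ splits into a bounded number of sums of independent terms.

We use the following consequence of Bennett's inequality [18]. A sum of independent centered terms, each at most $\Lambda$ and with total variance at most $\sigma^2$, exceeds $t$ with probability at most $\exp\{-\frac{t}{2\Lambda}\log(1+\Lambda t/\sigma^2)\}$. The summands in (c) obey the same size and second moment bounds as $\psi_k$, and their total mean is at most $T\operatorname{tr}S$. Therefore
$$\mathbb P\{\text{(b) or (c) fails}\}\le CJ\exp\big\{-cT\tau_J^{-2}\log(1+c\tau_J^{\bar p-2})\big\}.$$

For $\tau_0=\sqrt T/\log T$, this decays faster than every power of $T$. For $\bar p>2$ and $\tau_0=\epsilon\sqrt T$, it is $O(T^{-b^+})$ once $\epsilon$ is small. In both cases (13) dominates and gives the stated bound. ∎

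*Remark 1.* An impulse of size $\sqrt T$ in channel $i$ can have probability of order $T^{-p_i/2}$, and a winning cluster can be placed in about $T$ positions. This explains the exponent. Because $\Gamma_T$ is a ratio, a large disturbance impulse is not harmful in itself. Failure may require several impulses in quick succession.

*Remark 2.* The covariances and the forecast decide whether (4) holds, but they do not affect $\kappa$. Any linear design satisfying (4) can be used in (12), after FIR truncation, and yields the optimal exponent. By the second claim of (i), there are noise laws for which even full knowledge of the distribution cannot improve that exponent.

### D. The Case with Light-Tailed Instruments

Suppose that the actuator and sensor channels are light-tailed, and that $\Delta d$ is a single channel of finite order $p$. Then $g_m:=g(mp)$ is the optimal gain against $m$ disturbance impulses. Let $g_\infty$ be the corresponding value against all finitely supported disturbances. This is the optimal $H_\infty$ level for a controller that sees past disturbances.

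Let $x^\top P_0x$ be the linear quadratic cost, that is, the infimum of $\|y\|^2$ over square-summable trajectories from $x$ with $d=0$.

**Theorem 5.** Under these conditions and Assumptions 1 and 2, the following hold.

**(i)** If $g_m<\gamma<g_{m+1}$ and $\gamma$ is attainable in the mean, then for all large $\beta$,
$$f_T(\gamma,\beta)=T^{1-(m+1)p/2+o(1)}.$$
When only the covariance of $\Delta d$ is known, this is $T^{-m+o(1)}$.

**(ii)** $g_1^2=\lambda_{\max}(D_d^\top D_d+B_d^\top P_0B_d)$, and $g_m\uparrow g_\infty$.

**(iii)** Let $m\ge1$, and put $\Theta_j=\operatorname{col}(C_yX_j+D_uU_j,\ AX_j+B_uU_j)$ and $\Theta_d=\operatorname{col}(D_d,B_d)$, with $X_m=0$ and $U_m=0$. Then $g_m\le\gamma$ if there are symmetric $X_j$ and matrices $U_j$ such that, for $0\le j<m$,
$$\begin{bmatrix}X_j&\Theta_j^\top\\ \Theta_j&\operatorname{diag}(I,X_j)\end{bmatrix}>0,\qquad\begin{bmatrix}X_{j+1}&0&\Theta_{j+1}^\top\\0&\gamma^2I&\Theta_d^\top\\ \Theta_{j+1}&\Theta_d&\operatorname{diag}(I,X_{j})\end{bmatrix}\ge0.\tag{14}$$

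*Proof.* Part (i) is Theorem 4 with $\kappa=(m+1)p$.

In the game, the controller now sees past disturbances exactly. It knows $x_k$ and the number $j$ of impulses that remain. By (5) and (6), it applies $u=0$ up to and including the time of the first impulse $d$. That impulse produces the output $D_dd$ and the state $B_dd$. For $m=1$ the continuation is a linear quadratic problem, which gives $g_1$.

Clearly $g_m\le g_\infty$. Let $\gamma>\sup_mg_m$. Strategies securing $\gamma$ satisfy (6) with a constant independent of $m$. Form the closed sets in the proof of Lemma 1 for all finitely supported disturbances, with $\beta$ large. They have the finite intersection property, and a common point secures $\gamma$. Thus $g_\infty\le\gamma$.

For (iii), apply $u=U_jX_j^{-1}x$ when $j<m$ impulses remain, with storage $V=x^\top X_j^{-1}x$. While $j=m$, the state, input and storage are zero. By Schur complements, (14) gives
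$$V_{k+1}-V_k\le\gamma^2\|d_k\|^2-\|y_k\|^2.$$
The first LMI covers steps without an impulse, and the second covers steps with one. Strictness of the first gives exponential decay after the last impulse. Summation proves the claim. ∎

### E. The Case with Heavy-Tailed Instruments

Let $p_u$ be the smallest moment order among the actuator channels. Let $L$ be the observability index of $(C_y,A)$, and let $G_o$ be the open-loop transfer matrix from $d$ to $y$.

**Theorem 6.** Let Assumption 1 hold.

**(i)** $g(b)<\infty$ if and only if $b<p_u$. Consequently, $\kappa(\gamma)\uparrow p_u$ as $\gamma\to\infty$.

Suppose further that $p_u=\infty$, and that $\Delta d$ and $n$ are single channels of finite orders $p$ and $q$.

**(ii)** If $A$ is Schur stable, then $g(b)\uparrow\|G_o\|_\infty$ as $b\to\infty$.

**(iii)** If $A$ has spectral radius $\varrho>1$ and $G_o$ has a pole of modulus $\varrho$, then, as $\gamma\to\infty$,
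$$\Big(\frac q{2L}-o(1)\Big)\frac{\log\gamma}{\log\varrho}\le\kappa(\gamma)\le\Big(\frac q2+o(1)\Big)\frac{\log\gamma}{\log\varrho}.$$

*Proof.* If $b\ge p_u$, take a single actuator impulse at time 1. A strategy securing a finite level has $v_1=v_1^0=0$, so $\nu_1\ne0$. Since $d=0$, this contradicts (6).

Let $b<p_u$. Put $\mu=\lfloor b/q\rfloor$, where in part (i) $q$ denotes the smallest sensor order. We use a decoder in the spirit of [15]. At time $k$, an *explanation* is a signal $\zeta'\in\Xi_b$, supported before $k$, that reproduces the past measurements under the inputs applied. Choose one with least $\|\zeta'^d\|$; the minimum exists because there are finitely many patterns. Let $x_k'$ be its state and apply $u_k=Kx_k'$. Then $\nu_k=K(x_k'-x_k)$, and $\|\zeta'^d\|\le\|\zeta^d\|$ for the true signal $\zeta$.

Call a time before $k$ *clean* if neither $\zeta$ nor $\zeta'$ has a sensor impulse at it. At clean times the two trajectories have the same $y$, $u$ and $d$. Their states therefore agree after $L$ consecutive clean times. One of the $2\mu+1$ blocks of length $L$ preceding $k$ is clean, so
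$$\|x_k'-x_k\|\le2\|\zeta^d\|\sum_{0\le j<2\mu L}\|A^jB_d\|.$$

Now suppose that $\zeta$ vanishes on the last $\mu+1$ of these blocks. One of them is clean, and deleting $\zeta'$ after it gives another explanation. By minimality, $\zeta'^d$ already vanishes after that block, so $x_k'=x_k$. Hence $\|\nu\|_0\le(b/2)(\mu+1)L$, and (1) gives
$$g(b)\le\|G_d\|+C(1+b)\sum_{0\le j<2\mu L}\|A^jB_d\|,\tag{15}$$
with $C$ independent of $b$. This proves (i).

For (ii), the choice $u=0$ secures $\|G_o\|_\infty$. Conversely, take any $d$ supported in $[1,t]$, with open-loop trajectory $w^o=\operatorname{col}(G_od,0,d)$. Setting $n=-w^o$ on $[1,t]$ makes the measurements vanish there, which forces $u=0$ there. Thus $g(t(p+q))$ is at least the norm of $G_o$ on $[1,t]$, and this tends to $\|G_o\|_\infty$.

For (iii), (15) gives $\log g(b)\le(2L/q+o(1))\,b\log\varrho$. For the reverse bound, let $w^o$ be the open-loop trajectory of a unit disturbance impulse at time 1 that excites a pole of modulus $\varrho$. By observability, its output satisfies $\|y^o\|_t\ge c\varrho^t$ for large $t$. Put $\mu'=\lfloor(b-p)/q\rfloor$ and compare two signals in $\Xi_b$:

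- In the first, $d=0$ and $n=w^o\mathbf 1_{[1,\mu]}$.
- In the second, the disturbance impulse occurs and $n=-w^o\mathbf 1_{(\mu,\mu+\mu']}$.

For the first signal, (6) forces $\nu=0$ and hence $u=0$. By induction, the second produces the same measurements and inputs through time $\mu+\mu'$. Hence $g(b)\ge c\varrho^{\mu+\mu'}$, so $\log g(b)\ge(2/q-o(1))\,b\log\varrho$. Inverting the two bounds proves (iii). ∎

At large levels, then, only the actuator tails limit the exponent. Linear control of an unstable plant is also limited by the sensor tails.

**Corollary 7.** Let Assumptions 1 and 2 hold. Suppose that $A$ is not Schur stable and that all sensor channels have order at most $q<\infty$. For every fixed stabilizing LTI controller and every $\gamma$, there is $c>0$ such that, for large $T$,
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\{\|y\|_T>\gamma\|d\|_T\}\ge c\,T^{1-q/2}.$$

*Proof.* Suppose that $\Phi$ vanishes on the sensor channels. By (2), every finitely supported sensor noise, acting alone, gives $\nu=0$. Then $u=0$ and $w^m=n$, so the controller ignores its measurements. This contradicts stabilization.

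Hence some single sensor impulse $\zeta$ has $\|\Phi\zeta\|_{T_0}>0$ for some $T_0$. Repeat the proof of Theorem 4(i) with $Z=\{\zeta\}$. In place of Lemma 1, use $\|y\|_T\ge\lambda\|\Phi\zeta\|_{T_0}-C\sqrt T$ and $\|d\|_T\le C_0\sqrt T$. ∎

### F. The Complete Design and Implementation Procedure

The inputs are the plant, the noise class, the level $\gamma$ and the horizon $T$.

*Offline design.*

1. Find a linear controller satisfying (4), and truncate $Y$ and $Y_f$.
2. Find a strategy securing a level below $\gamma$ for as large a budget as possible. The LMIs (14) and the decoder of Theorem 6 give explicit strategies, which need not be optimal.
3. Construct the supervisor of Lemma 3 and choose the thresholds.

*Online implementation.* At each time $k$:

1. Compute $v_k$ from (12) and apply $\bar u_k=K\hat x_k+v_k$.
2. Measure $w^m_k$, form $\eta_k$, and update the observer and the $J$ supervisors.

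## IV. Numerical Examples

### A. The Case with Light-Tailed Instruments

Let $x_{k+1}=x_k+u_k+d_k$ and $y=\operatorname{col}(x,u)$. Then $P_0=(1+\sqrt5)/2$. Define
$$P_j=1+\frac1{1+P_{j-1}^{-1}-\gamma^{-2}}.$$
The level $\gamma$ can be secured against $m$ impulses exactly when $P_0,\dots,P_{m-1}\le\gamma^2$.

To see this, suppose that the minimax value of $\|y\|^2-\gamma^2\|d\|^2$ with $j-1$ impulses left is $P_{j-1}x^2$, where $P_0\le P_{j-1}\le\gamma^2$. With $j$ impulses left, an immediate impulse is worth $\tilde P(x+u)^2$, where $\tilde P=(P_{j-1}^{-1}-\gamma^{-2})^{-1}\in(0,\infty]$. Minimizing $x^2+u^2+\tilde P(x+u)^2$ gives $P_jx^2$ and a stable feedback.

Waiting does not help the opponent, since $P_0\le1+t/(1+t)\le t$ for $t\ge P_0$ implies $P_0\le P_j\le\tilde P$. Finally, if $P_j>\gamma^2$, the opponent wins from rest with $j+1$ impulses.

Solving $P_{m-1}=\gamma^2$ gives the following values. The exponents apply for $g_m<\gamma<g_{m+1}$.

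| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $g_m^2$ | 1.618 | 1.913 | 1.979 | 1.995 |
| Exponent of $T$, covariance only ($p=2$) | $-1$ | $-2$ | $-3$ | $-4$ |
| Exponent of $T$, fourth moment ($p=4$) | $-3$ | $-5$ | $-7$ | $-9$ |

The levels accumulate at $g_\infty^2=2$. For a nonzero constant forecast and small enough instrument covariances, all levels above $g_1$ are attainable in the mean. It suffices to cancel the forecast and apply the linear quadratic gain to the state computed from the previous measurement.

### B. The Case with Heavy-Tailed Sensors

The example plant of [1] has poles near $1.049$ and $-1.104$, both excited by the disturbance. Its zeros from $u$ to $y$ are near $4.03$ and $-0.056$. It satisfies Assumption 1 with $L=1$.

Suppose that $\Delta d$ and $n$ are single channels known only through their covariances, that the actuator noise is light-tailed, and that $a>0$. By Corollary 7, the worst-case failure probability of every fixed stabilizing LTI controller stays bounded away from zero at every level.

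By Theorems 4 and 6, the optimal failure probability at a large noncritical level is $T^{-\chi(\gamma)+o(1)}$ for large $\beta$, where
$$\chi(\gamma)\sim\frac{\log\gamma}{2\log\varrho}\approx5.04\log\gamma\qquad(\gamma\to\infty).$$
If the actuator noise is also known only through its covariance, then $\kappa=2$. In that case no controller of bounded internal gain makes the worst-case failure probability vanish.

## V. Conclusion

Under moment information, the optimal failure rate of probabilistic $\mathcal L_2$-gain stabilization is determined by a deterministic impulse game, at all noncritical levels attainable in the mean. This gives a precise answer, for moment bounds, to the question in [1] about additional statistical information: each further moment raises the price of an impulse in its channel.

The result is asymptotic in $T$, and the constants in the supervisor can be large. It does not settle critical levels or levels that violate (4). Identification error, controllers that do not know the horizon, and efficient computation of $g$ for general plants remain open.

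## Appendix

### Proof of Lemma 2

Let $\pi_k$ denote restriction to $[1,k]$. Let $\mathcal V_W$ be the closure under intersection of $\mathcal V$, the zero subspace and the whole space. Working backward, let $\mathcal V_{k-1}$ be the closure under intersection of $\{\pi_{k-1}V:V\in\mathcal V_k\}$. Each $\mathcal V_k$ is finite and contains the zero subspace and the whole space.

For subspaces $V_i$ of a finite-dimensional space, $\operatorname{dist}(\cdot,\bigcap_iV_i)$ and $\max_i\operatorname{dist}(\cdot,V_i)$ are seminorms with the same kernel. They are therefore equivalent, a special case of Hoffman's bound [19]. Choose $c_1\ge1$ such that
$$\operatorname{dist}\Big(z,\bigcap_iV_i\Big)\le c_1\max_i\operatorname{dist}(z,V_i)$$
for every nonempty subfamily of every $\mathcal V_k$.

Put $\varepsilon_k=c_1^{W-k}\varepsilon$. Let $V_k^*$ be the intersection of all $V\in\mathcal V_k$ with $\operatorname{dist}(\pi_kz,V)\le\varepsilon_k$. It belongs to $\mathcal V_k$, depends only on $\pi_kz$, and satisfies
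$$\operatorname{dist}(\pi_kz,V_k^*)\le c_1\varepsilon_k=\varepsilon_{k-1}.$$
Thus $\pi_{k-1}V_k^*$ is a member of $\mathcal V_{k-1}$ within $\varepsilon_{k-1}$ of $\pi_{k-1}z$. By the definition of $V^*_{k-1}$,
$$V_{k-1}^*\subseteq\pi_{k-1}V_k^*.\tag{16}$$

We construct $\hat z$ sample by sample, starting from the empty prefix, so that $\pi_k\hat z\in V_k^*$ and $\|\pi_k(\hat z-z)\|\le C_k\varepsilon$. Suppose this holds at $k-1$. By (16), the extensions of $\pi_{k-1}\hat z$ in $V_k^*$ form a nonempty affine set $\mathcal A$.

Take $z'\in V_k^*$ within $\varepsilon_{k-1}$ of $\pi_kz$. Correct it by applying a linear right inverse of $\pi_{k-1}:V_k^*\to\pi_{k-1}V_k^*$ to $\pi_{k-1}\hat z-\pi_{k-1}z'$. The result lies in $\mathcal A$. Only finitely many right inverses occur, so
$$\operatorname{dist}(\pi_kz,\mathcal A)\le C(\varepsilon_{k-1}+C_{k-1}\varepsilon).$$

Fix a dense sequence in $\mathcal A$. Let $\pi_k\hat z$ be its first member at distance less than $\operatorname{dist}(\pi_kz,\mathcal A)+\varepsilon$ from $\pi_kz$. By induction, only countably many prefixes and sets $\mathcal A$ occur. The map is therefore causal and Borel, and its range is countable.

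Property 1 follows at $k=W$. Property 2 holds because $\hat z\in V_W^*$ and $\varepsilon_W=\varepsilon$. If $\pi_kz=0$, then $V_k^*=\{0\}$, which gives Property 3. ∎
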